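# Adaptive estimation of large, sparse volatility matrices whose entries change at different times

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a piecewise constant $p\times p$ volatility matrix from $T$ independent returns, given bounds on the marginal variances and on the kurtosis of portfolios. The operator norm bound of Fryzlewicz (2010) requires Gaussian data, detectable jumps and large non-zero entries, and it charges every entry for the shortest interval of constancy. We construct an estimator which needs none of these conditions and charges each entry for its own interval. Suppose that, within a dyadic window of at least logarithmic length, each row has at most $s_k$ off-diagonal entries which are not identically zero and whose dyadic interval of constancy around the time of interest has length $N_k$. The error is then at most of order $\sum_k s_k\sqrt{\log(pT/N_k)/N_k}$. Neither the window nor the $s_k$ need be known, and the matrix may be dense outside the window. This rate is minimax when it is small, $T$ is at most polynomial in $p$, and $1\le\sum_k s_k\le p^\gamma$ with $\gamma<1/2$. We also show that no estimator which treats each pair of assets separately has the same guarantee.

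## 1 Introduction

A portfolio is built from the covariance matrix of returns that is in force today. The analyst must therefore decide how much of the past is still relevant. With many assets, the answer differs between entries: one correlation may have moved last month while the others in its row have been stable for years.

For identically distributed data, the estimation of sparse covariance matrices is well understood. With $s$ non-zero entries per row and $n$ observations, thresholding has operator norm error of order $s\sqrt{\log p/n}$ (Bickel and Levina, 2008). Cai and Zhou (2012) proved this rate minimax in high dimensions, and Avella-Medina et al. (2018) obtained it under fourth moment conditions. For smoothly varying matrices, Chen et al. (2013) and Dendramis et al. (2021) combine thresholding with kernel smoothing.

For piecewise constant matrices, Härdle et al. (2003) search for an interval of homogeneity. Wang et al. (2021) locate breakpoints under conditions on their size and spacing. Lin and Poignard (2026) also estimate the matrix on each segment, under conditions which make $p^2\log(pT)$ small relative to the segment lengths. Pointwise bounds without conditions on jump size are available for scalar signals (Zhang and Chatterjee, 2022; Baby et al., 2025) and for expected losses (Mazzetto and Upfal, 2023; Han et al., 2024).

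The closest result is Theorem 3.3 of Fryzlewicz (2010); see Fryzlewicz (2013) for the journal version. On a dyadic interval of $n$ observations over which the whole matrix is constant, it gives error of order $s\sqrt{\log(p/\alpha)/n}$ with probability $1-O(\alpha)$. It assumes Gaussian returns with unit variances, $p$ at most polynomial in $T$, and non-zero entries above the noise level. The nearest jumps of every entry must be isolated and have polynomially large energy. One of the thresholds depends on the unknown $n$.

We work with independent returns and known bounds on variances and kurtosis, and obtain the following.

- A non-asymptotic bound with no condition on the size of the jumps or of the entries, in which each entry contributes according to its own interval of constancy (Theorem 3.1).
- When jumps are detectable, a refinement which estimates zeros exactly and contains the earlier rate up to a constant. Logarithmic jump energy suffices (Theorem 3.2).
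- Gaussian lower bounds for the sum over time scales and for the logarithmic price of adaptation, which match the upper bound in the ranges given in Section 3.2 (Theorems 3.3 and 3.4).

The improvement can be polynomial. Let $p$ be polynomial in $T$ and $s=T^{1/3}$, and suppose that only one entry in each row changes, about $T^{1/2}$ observations before the end of the sample. The earlier bound at time $T$ diverges. Ours is $O(T^{-1/6}\sqrt{\log T})$.

The difficulty is that many jumps, each too small to be seen, can add up to a large error. We deal with this by comparing candidate estimates through the variances of selected portfolios. A direct comparison could use only the period over which all entries are constant, and would lose the gain just described. Our main device is a thresholded bias correction which allows the comparison to use long windows containing breakpoints.

Section 2 gives the model and explains why pairs of assets cannot be treated separately. Section 3 contains the estimator and the main results, and Section 4 discusses its parameters and limitations. All proofs are in the Appendix.

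## 2 Motivation

### 2.1 The multivariate model

Let $T$ be a power of two. We observe independent, centred vectors $X_1,\dots,X_T\in\mathbb R^p$ with covariance matrices $\Sigma(t)=(c_{il}(t))$. We assume, for a known $\kappa\ge1$, that

$$
c_{ii}(t)\le1,\qquad \mathbb E(v^\top X_t)^4\le\kappa\,(v^\top\Sigma(t)v)^2\qquad\text{for all } i,\ t \text{ and } v\in\mathbb R^p. \tag{1}
$$

Gaussian returns have $\kappa=3$. The marginal variances are unknown and may change over time.

A *dyadic interval* is a set $\{(k-1)2^a+1,\dots,k2^a\}\subseteq[T]=\{1,\dots,T\}$ with $a\ge1$. We write $|K|$ for the number of points in such an interval and $j(K)=\log_2(T/|K|)$ for its depth. All time intervals below are dyadic, so any two are nested or disjoint.

Fix an interval $I$ on which $\Sigma(\cdot)$ is constant, and denote its value there by $\Sigma=(c_{il})$. The interval may have as few as two points. Let $K_{il}$ be the largest interval containing $I$ on which the single function $c_{il}(\cdot)$ is constant, and put

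$$n_{il}=|K_{il}|.$$

Breakpoints need not be dyadic: if $c_{il}(\cdot)$ is constant within distance $d$ of a point of $I$, then $n_{il}>d/2$.

We write $\|\cdot\|$ for the operator norm. The class $\mathcal U(s,\epsilon_0)$ consists of the correlation matrices with at most $s$ non-zero entries per row and smallest eigenvalue at least $\epsilon_0$.

### 2.2 Why pairs of assets cannot be treated separately

Call an estimator *pairwise* if its $(i,l)$ entry is a function of the $i$th and $l$th series only. The Haar–Fisz estimators of Fryzlewicz (2010), with any non-random thresholds, are pairwise.

**Proposition 2.1** *Let $p\ge2$ and $1\le n<T$. Suppose that a pairwise estimator satisfies*

$$\mathbb P\{\|\check\Sigma(T)-\Sigma\|\le 1/(8\sqrt n)\}\ge3/4$$

*in every Gaussian model with constant $\Sigma\in\mathcal U(2,1/2)$. Then there is a Gaussian model with unit variances and one breakpoint, whose volatility matrix is the identity on the last $n$ observations, for which*

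$$\mathbb P\Big\{\|\check\Sigma(T)-\Sigma(T)\|\ge\tfrac1{16}\sqrt{(p-1)/n}\Big\}\ge1/3 .$$

Any estimator with the usual rate in constant models meets the hypothesis once $T$ is a large multiple of $n\log p$. If it is pairwise, it then fails to estimate the identity matrix consistently when $p\ge n$. Conditions on the jumps can therefore be removed only by pooling information across assets.

## 3 Multiscale estimation of the volatility matrix

### 3.1 The estimator and its error

Fix $\alpha\in(0,1/2]$ and define

$$
m_0=\lceil\log(200p^2/\alpha)\rceil,\qquad
\epsilon(m,K)=10\sqrt{\frac{\kappa m}{|K|}},\qquad
w(n)=10\sqrt{\frac{\kappa\{m_0+3\log_2(T/n)\}}{n}} .
$$

The function $w$ is decreasing and is of order $\sqrt{\kappa\log\{pT/(\alpha n)\}/n}$. An interval $K$ is *admissible* if $w(|K|)\le1/300$.

The *odd $m$-trimmed mean* of a sequence over $K$ is computed from its terms at the odd points of $K$. Delete the $m$ terms of largest absolute value (all of them if there are fewer), sum the rest, and divide by $|K|/2$. The even trimmed mean is defined likewise. All ties are broken by fixed rules.

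The estimate at time $t$ is computed as follows.

1. **Entrywise segmentation.** For $K\subseteq L$, let $m=m_0+\log_2(|L|/|K|)$. Let $B_{il}(K,L)$ be the closed interval of radius $\epsilon(m,K)$ centred at the odd $m$-trimmed mean of $X_{iu}X_{lu}$ over $u\in K$. Let $G_{il}$ be the largest $L\ni t$ such that $\bigcap_{K\subseteq L}B_{il}(K,L)\ne\emptyset$; an interval of two points always qualifies. Put $G=\bigcap_{i,l}G_{il}$.

2. **Candidates.** For each $D$ which meets $G$, let $A^D$ be the symmetric matrix whose $(i,l)$ entry is the point nearest to zero in
$$\bigcap_{K\subseteq D\cap G_{il}}B_{il}(K,G_{il}).$$
Write $A^\circ=A^{[T]}$, and let $\mathcal D$ be the set of admissible intervals which meet $G$. If $\mathcal D$ is empty, return $A^\circ$.

3. **Bias correction.** Let $M_{il}(K)$ be the even $(m_0+j(K))$-trimmed mean of $X_{iu}X_{lu}$ over $K$. For $K\ni t$, put $z=A^K_{il}-M_{il}(K)$ and
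$$Z^K_{il}=\operatorname{sign}(z)\max\{|z|-3w(|K|),0\}.$$

4. **Portfolio variances.** For each unordered pair $D_1,D_2\in\mathcal D$, possibly equal, choose a unit vector $v=v(D_1,D_2)$ such that
$$|v^\top(A^{D_1}-A^{D_2})v|=\|A^{D_1}-A^{D_2}\|,$$
and put $x=\max\{j(D_1),j(D_2)\}$. For admissible $K\ni t$, let $m=m_0+j(K)+2x$ and $\epsilon_K=\epsilon(m,K)$. With $V_K$ the even $m$-trimmed mean of $(v^\top X_u)^2$ over $K$, define
$$Y_K=V_K+v^\top Z^Kv,\qquad \mathcal C_K=\big[\,Y_K-10\epsilon_K|Y_K|,\ Y_K+10\epsilon_K|Y_K|\,\big].$$
Starting from $0$, project successively onto the intervals $\mathcal C_K$, from the longest $K$ to the shortest. Call the result $y=y(D_1,D_2)$.

5. **Selection.** Let $\hat A=A^{\hat D}$, where $\hat D$ minimises over $D_1\in\mathcal D$ the score
$$Q(D_1)=\max_{D_2\in\mathcal D}\Big[\,|v^\top A^{D_1}v-y|+24\{w(|D_1|)-w(|D_2|)\}|y|\,\Big].$$

6. **Final adjustment.** Put $\hat F^D_{il}=w(|G_{il}|)\,\mathbb I(|G_{il}|<|D|)$ and
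$$\tau=300\min_{D\in\mathcal D,\ D\supseteq G}\big\{\|\hat F^D\|+w(|D|)(1+\|\hat A\|)\big\}.$$
Move from $\hat A$ along the segment towards $A^\circ$ through operator norm distance $\min\{\tau,\|A^\circ-\hat A\|\}$. The result is $\hat\Sigma(t)$.

Several ingredients are borrowed. Step 1 uses the intersection of confidence intervals (Goldenshluger and Nemirovski, 1997), calibrated by scale in the manner of Dümbgen and Spokoiny (2001). Step 2 is a form of the time-domain soft thresholding in Fryzlewicz (2010). For trimmed means, see Lugosi and Mendelson (2021). Step 5 is a minimum distance rule (Yatracos, 1985; Goldenshluger, 2009), penalised in the spirit of Goldenshluger and Lepski (2011). Wang et al. (2021) project one part of a sample on eigenvectors computed from another, and Han et al. (2024) compare models in pairs over adaptive windows.

Step 3 is what makes the entry-specific rate possible. With high probability, the correction is exactly zero for all entries which are constant on $K$, so their errors do not accumulate. For each other entry, it removes the bias up to a multiple of $w(n_{il})$, however large the jumps are. Step 6 is needed only for Theorem 3.2.

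For $D\supseteq I$, define the non-random matrix $E^D$ by

$$
E^D_{il}=\begin{cases}\min\{|c_{il}|,\,w(|D|)\}&\text{if } i\ne l\text{ and } n_{il}\ge|D|,\\ w(\min\{n_{il},|D|\})&\text{otherwise.}\end{cases}
$$

**Theorem 3.1** *(Arbitrary jumps.) Assume (1), and let $\Sigma(\cdot)$ equal $\Sigma$ on the dyadic interval $I$. With probability at least $1-\alpha$, the following statements hold.*

*(a) The estimator $\hat\Sigma(t)$ takes a single value $\hat\Sigma$ on $I$.*

*(b) For an absolute constant $C$,*

$$\|\hat\Sigma-\Sigma\|\le r:=C\min\{\|E^D\|:\ D\supseteq I,\ D\text{ admissible}\}.$$

*(c) If $\lambda_{\min}(\Sigma)\ge\epsilon_0>0$ and $r\le\epsilon_0/2$, then $\hat\Sigma$ is positive definite and $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le2r/\epsilon_0^2$.*

To make the bound concrete, let $I=D_0\subset\dots\subset D_h$ be intervals of lengths $N_k=2^k|I|$. Let $\mathbf s=(s_0,\dots,s_h)$ be non-negative integers, not all zero. A model has *profile* $\mathbf s$ if $\Sigma(\cdot)$ is constant on $I$ and each row contains

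- at most $s_k$ entries with $n_{il}=N_k$, for every $k<h$;
- at most $s_h$ off-diagonal entries with $n_{il}\ge N_h$ and $c_{il}\ne0$.

This places no restriction on the model outside $D_h$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, and on the same event:*

*(a) If the model has profile $\mathbf s$ and $D_h$ is admissible, then*

$$\|\hat\Sigma-\Sigma\|\le C'\sum_{k=0}^h s_k\sqrt{\frac{\kappa\log\{pT/(\alpha N_k)\}}{N_k}}$$

*for an absolute constant $C'$.*

*(b) If $I$ is admissible and $\max_i\sum_l|c_{il}|^\nu\le s$, where $s\ge1$, $0\le\nu<1$ and $0^0=0$, then $\|\hat\Sigma-\Sigma\|\le2Cs\,w(|I|)^{1-\nu}$.*

More can be said when the jumps are visible. Call the entry $(i,l)$ *separated* if either $K_{il}=[T]$, or the dyadic parent of $K_{il}$ contains two intervals of a common length $n'$ on which $c_{il}(\cdot)$ is constant, with values more than $4w(n')$ apart.

**Theorem 3.2** *(Detectable jumps.) In the setting of Theorem 3.1, suppose that every entry is separated, and put $\lambda_{il}=20\sqrt{\kappa m_0/n_{il}}$. On the same event:*

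*(a) Each entry $\hat c_{il}$ of $\hat\Sigma$ lies between $0$ and $c_{il}$, so zeros are estimated exactly. Moreover, $\hat c_{il}\ne0$ whenever $|c_{il}|>\lambda_{il}$.*

*(b) We have*

$$\|\hat\Sigma-\Sigma\|\le6\,\big\|\big(\min\{|c_{il}|,\lambda_{il}\}\big)_{i,l}\big\|\le120\sqrt{\kappa m_0}\ \max_i\sum_{l:\,c_{il}\ne0}n_{il}^{-1/2}.$$

*(c) Theorem 3.1(c) holds with either of these bounds in place of $r$.*

We now compare this with Theorem 3.3 of Fryzlewicz (2010), taking $\alpha$ to be the sequence $a_{p,T}$ used there, so that $m_0=O(\log T)$. That theorem assumes that the nearest breakpoint of an entry on each side of $I$ is the only one in a dyadic interval $\mathcal J$ disjoint from $I$. It also bounds from below the integrated squared deviation of the entry from its mean over $\mathcal J$. If the jump has size $\Delta$ and splits $\mathcal J$ into parts of lengths $a$ and $b$, that bound gives

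$$\min(a,b)\Delta^2\ge\frac{ab}{a+b}\Delta^2\ge C_3T^{1-\beta},\qquad\beta<1 .$$

If $K_{il}\ne[T]$, its parent contains one of these breakpoints. It then contains the corresponding $\mathcal J$, because the two intervals are nested and $\mathcal J$ misses $I$. Since $|\Delta|\le2$, both parts of $\mathcal J$ are long, and they contain dyadic intervals of a common length $n'\ge\min(a,b)/8$. As $n'w(n')^2=O(\log T)$, every entry is separated for large $T$.

Replacing each $n_{il}$ by its lower bound $|I|$ in Theorem 3.2(b) now gives the earlier rate, up to a constant factor. Our non-zero entries are shrunk, as in the soft thresholding version of the earlier theorem, and are not plain local means.

### 3.2 Lower bounds

The next result shows that the contributions of different time scales must be added.

**Theorem 3.3** *Let $0<\gamma<1/2$. There are $c>0$ and $p_0$, depending only on $\gamma$, such that the following holds. Let $p\ge p_0$, fix $I=D_0\subset\dots\subset D_h$, and suppose that $1\le\sum_ks_k\le p^\gamma$. Put*

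$$R=\sum_{k=0}^hs_k\sqrt{\frac{\log p}{N_k}} .$$

*For every estimator $\check\Sigma$ of $\Sigma$, there is a Gaussian model with profile $\mathbf s$, unit variances and all eigenvalues in $[1/2,3/2]$, under which*

$$\mathbb P\{\|\check\Sigma-\Sigma\|\ge c\min(R,1)\}\ge1/7 .$$

Suppose in addition that $T$ is bounded by a fixed power of $p$, and fix $\kappa\ge3$ and $\alpha<1/7$. If $R$ is below a small constant, then $D_h$ is admissible and the bound in Corollary 3.1(a) is of order $R$. Thus $R$ is the minimax rate, and $\hat\Sigma$ attains it without knowing $I$, $h$ or $\mathbf s$. For a single time scale, this is the rate of Cai and Zhou (2012), whose method we extend.

For small $p$, the term $\log(T/n)$ in $w(n)$ matters. It is absent from Theorem 3.2, but it cannot be removed in general.

**Theorem 3.4** *Let $2\le s\le p$ and let $n$ be a dyadic length. Put $N=\lfloor p/s\rfloor T/n$, assume $16\le N\le e^n$, and set $r_0=(s/24)\sqrt{\log N/n}$. Suppose that an estimator satisfies*

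$$\mathbb P\Big\{\max_{t\in[T]}\|\check\Sigma(t)-\Sigma\|<r_0\Big\}\ge3/4$$

*in every Gaussian model with constant $\Sigma\in\mathcal U(s,1/2)$. Then there is a Gaussian model with values in $\mathcal U(s,1/2)$, constant on an interval $I$ of length $n$, for which*

$$\mathbb P\Big\{\max_{t\in I}\|\check\Sigma(t)-\Sigma(t)\|\ge r_0\Big\}\ge1/2 .$$

In this range, if $s\le p^\gamma$ for a fixed $\gamma<1$, the rate $s\sqrt{\log(pT/n)/n}$ of Corollary 3.1(b) therefore cannot be improved by an estimator which adapts to the length of the interval.

## 4 Parameter choice and limitations

The procedure takes three inputs: the level $\alpha$, the kurtosis bound $\kappa$, and an upper bound on the variances, which is used to rescale the data so that (1) holds. Replacing $\alpha$ by $\alpha/T$ makes the conclusions simultaneous over all dyadic intervals of constancy. There are fewer than $T$ candidates at each time, so the computation consists of polynomially many trimmed means and symmetric eigenvalue problems.

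The constants were chosen to keep the proofs short and are far too conservative for daily data. We make no claim about numerical performance. Independence over time is used in the split into odd and even observations, and serially dependent returns are not covered.

## A Proofs

We repeatedly use the fact that $|M_{il}|\le M'_{il}$ for all $i,l$ implies $\|M\|\le\|M'\|$. For a symmetric matrix, the norm is at most the largest absolute row sum.

**Lemma A.1** *Let $\xi_u$ be independent variables, indexed by the odd (or even) points of $K$, with $\mathbb E\xi_u^2\le\phi^2$. With probability at least $1-3e^{-m}$, their $m$-trimmed mean is within $10\phi\sqrt{m/|K|}$ of the average of their expectations.*

**Proof.** We may assume $\phi>0$. Put $N=|K|/2$, $\delta=\phi\sqrt{m/N}$, $b=3\phi\sqrt{N/m}$ and $\xi_u'=\xi_u\mathbb I(|\xi_u|\le b)$.

Since $\sum_u\mathbb P(|\xi_u|>b)\le m/9$, the probability that at least $m$ terms exceed $b$ in absolute value is at most $(m/9)^m/m!\le e^{-m}$. Outside this event, the trimmed mean differs from $N^{-1}\sum\xi'_u$ by at most $mb/N=3\delta$.

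Next, $|\mathbb E\xi_u'-\mathbb E\xi_u|\le\phi^2/b=\delta/3$. By Bernstein's inequality, with probability at least $1-2e^{-m}$,

$$\Big|N^{-1}\sum_u(\xi_u'-\mathbb E\xi_u')\Big|\le\sqrt2\,\delta+\frac{2bm}{3N}=(\sqrt2+2)\delta .$$

The three errors sum to less than $7\delta\le10\phi\sqrt{m/|K|}$. □

**The event $\Omega$.** Let $\bar\Sigma(K)=(\bar c_{il}(K))$ be the average of $\Sigma(u)$ over the even points of $K$. Fix $t_0\in I$. For each separated entry with $K_{il}\ne[T]$, fix two intervals $U,U'$ as in the definition. Let $\Omega$ be the event that all of the following hold.

(i) $c_{il}\in B_{il}(K,L)$ whenever $K\subseteq K_{il}\subseteq L$.

(ii) For each such separated entry and every $L\supseteq U$, the interval $B_{il}(U,L)$ contains the value of $c_{il}(\cdot)$ on $U$, and likewise for $U'$.

(iii) $|M_{il}(K)-\bar c_{il}(K)|\le w(|K|)$ for all $i,l,K$.

(iv) For every pair considered in step 4 at time $t_0$, and every interval $K$, with $V_K$ and $\epsilon_K$ defined as in that step,
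$$|V_K-v^\top\bar\Sigma(K)v|\le\epsilon_K\max_{u\in K}v^\top\Sigma(u)v .$$

By (1) and the Cauchy–Schwarz inequality, $\mathbb E(X_{iu}X_{lu})^2\le\kappa$. We apply Lemma A.1, using

$$\sum_{d\ge0}(2/e)^d<4,\qquad\sum_{d\ge0}e^{-d}<2,\qquad\sum_{x\ge0}4^{x+1}e^{-2x}<12 .$$

An interval has $2^d$ descendants $d$ levels below it and at most one ancestor $d$ levels above it. Hence (i), (ii) and (iii) fail with probabilities at most $24p^2e^{-m_0}$, $12p^2e^{-m_0}$ and $12p^2e^{-m_0}$, respectively.

For (iv), condition on the odd observations, which determine the pairs and the vectors $v$. At most $4^{x+1}$ pairs have a given value of $x$, so (iv) fails with probability at most $144e^{-m_0}$. Altogether,

$$\mathbb P(\Omega)\ge1-192p^2e^{-m_0}\ge1-\alpha .$$

Until the end of the proof of Theorem 3.2, we work on $\Omega$ and take $t\in I$. Define

$$F^K_{il}=w(n_{il})\,\mathbb I(n_{il}<|K|).$$

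These matrices increase entrywise with $|K|$, and $F^K=0$ for $K\subseteq I$.

**Lemma A.2** *We have $G_{il}\supseteq K_{il}$, and the intervals $G_{il}$, the candidates and the vectors $v$ do not depend on $t\in I$. For $D\supseteq I$ and $K\ni t$,*

$$\|A^D-\Sigma\|\le2\|E^D\|,\qquad\|\bar\Sigma(K)+Z^K-\Sigma\|\le6\|F^K\| . \tag{2}$$

**Proof.** By (i), $K_{il}$ passes the test in step 1. Thus $G_{il}$ is the largest interval containing $K_{il}$ which passes it. This proves the first sentence.

Let $K\ni t$, and suppose first that $K\subseteq K_{il}$. The intersection defining $A^K_{il}$ contains $c_{il}$ and has length at most $2w(|K|)$. Its point nearest to zero therefore lies between $0$ and $c_{il}$, within $2w(|K|)$ of $c_{il}$. As $\bar c_{il}(K)=c_{il}$, (iii) gives $|A^K_{il}-M_{il}(K)|\le3w(|K|)$. So $Z^K_{il}=0$.

Otherwise $K\supsetneq K_{il}$. Both $A^K_{il}$ and $c_{il}$ then belong to $B_{il}(K_{il},G_{il})$, so they differ by at most $2w(n_{il})$. Using (iii) and the size of the threshold,

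$$|\bar c_{il}(K)+Z^K_{il}-c_{il}|\le2w(n_{il})+w(|K|)+3w(|K|)\le6w(n_{il}).$$

These entrywise bounds give (2). □

**Lemma A.3** *For each pair $D_1,D_2\in\mathcal D$, the number $y$ does not depend on $t\in I$. If $D\supseteq I$ is admissible, then*

$$|y-\sigma^2|\le12\eta\sigma^2+12f, \tag{3}$$

*where $\sigma^2=v^\top\Sigma v$, $f=\|F^D\|$ and $\eta=\max\{w(|D|),w(|D_1|),w(|D_2|)\}$.*

**Proof.** For admissible $K$, we have $\epsilon_K\le w(T2^{-\max\{j(K),x\}})\le1/300$.

If $t,u\in K$, then $|c_{il}(u)-c_{il}|\le2\,\mathbb I(n_{il}<|K|)\le2F^K_{il}/w(|K|)$. Hence $v^\top\Sigma(u)v\le\sigma^2+2\|F^K\|/w(|K|)$. By (iv) and (2),

$$|Y_K-\sigma^2|\le\epsilon_K\sigma^2+\Big(6+\frac{2\epsilon_K}{w(|K|)}\Big)\|F^K\| . \tag{4}$$

*Constancy.* The projections with $K\supseteq I$ are the same for all $t\in I$. If $I$ is not admissible, there are no others. Suppose that it is. For admissible $K\subseteq I$, (4) reads $|Y_K-\sigma^2|\le\epsilon_K\sigma^2$. Consequently every point of $\mathcal C_I$ is within $11.1\epsilon_I\sigma^2$ of $\sigma^2$, while $\mathcal C_K$ contains every point within $8.9\epsilon_K\sigma^2$ of $\sigma^2$. For $K\subsetneq I$ we have $\epsilon_K\ge\sqrt2\epsilon_I$, so $\mathcal C_I\subseteq\mathcal C_K$. The projections after that onto $\mathcal C_I$ therefore have no effect.

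*Accuracy.* Let $K_*\ni t$ have depth $\max\{j(D),x\}$. It is admissible, and $w(|K_*|)=\eta$. For admissible $K$ with $t\in K\subseteq K_*$, we have $\epsilon_K\le w(|K|)$ and $\|F^K\|\le f$. So (4) gives

$$|Y_K-\sigma^2|\le\epsilon_K\sigma^2+8f .$$

Every point of $\mathcal C_{K_*}$ is therefore at distance at most

$$\eta\sigma^2+8f+10\eta\{(1+\eta)\sigma^2+8f\}\le12\eta\sigma^2+12f$$

from $\sigma^2$. For each later $K$, the distance from $\sigma^2$ to $\mathcal C_K$ is at most

$$\big[\epsilon_K\sigma^2+8f-10\epsilon_K\{(1-\epsilon_K)\sigma^2-8f\}\big]_+\le12f .$$

The projection of a number onto an interval lies between that number and any given point of the interval. Thus the bound (3), which holds after the projection onto $\mathcal C_{K_*}$, is preserved by all later projections. □

**Lemma A.4** *Let $D\supseteq I$ be admissible and let $D_1\supseteq D$. Then*

$$\|\hat A-A^{D_1}\|\le2\|A^{D_1}-\Sigma\|+150\big\{\|F^D\|+w(|D|)\|\Sigma\|\big\}. \tag{5}$$

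**Proof.** Write $w=w(|D|)$, $f=\|F^D\|$ and $e_1=\|A^{D_1}-\Sigma\|$, and take any $D_2\in\mathcal D$. Since $\eta\le1/300$, (3) implies $\sigma^2\le2|y|+24f$. Therefore

$$|y-\sigma^2|\le24\eta|y|+24f,\qquad|y|\le\tfrac32\|\Sigma\|+12f .$$

Also $\eta+w(|D_1|)-w(|D_2|)\le2w$. It follows that

$$Q(D_1)\le e_1+24f+48w\big(\tfrac32\|\Sigma\|+12f\big)\le e_1+48f+72w\|\Sigma\| .$$

For the pair $\hat D,D_1$, the penalties in the two scores cancel. With $v$ and $y$ belonging to this pair,

$$\|\hat A-A^{D_1}\|\le|v^\top\hat Av-y|+|v^\top A^{D_1}v-y|\le Q(\hat D)+Q(D_1)\le2Q(D_1).$$

This proves (5). □

**Proof of Theorem 3.1.** By Lemmas A.2 and A.3, no quantity in steps 5 and 6 depends on $t\in I$, and neither does $A^\circ$. This proves (a).

Let $D\supseteq I$ be admissible and put $w=w(|D|)$. Since $w\le1$ and $|c_{il}|\le1$, we have $w|c_{il}|\le E^D_{il}$. Also $F^D_{il}\le E^D_{il}$ and $w\le E^D_{ii}$. Thus

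$$\max\{w\|\Sigma\|,\ \|F^D\|,\ w\}\le\|E^D\| .$$

Using (2), and (5) with $D_1=D$, we obtain $\|\hat A-\Sigma\|\le306\|E^D\|$.

It remains to bound $\tau$. If $D\supseteq G$, use $D$ in step 6, and note that $\hat F^D_{il}\le F^D_{il}$ because $G_{il}\supseteq K_{il}$. If $D\subsetneq G$, use $G$, which is admissible and has $\hat F^G=0$. In either case,

$$\tau\le300\{\|F^D\|+w(1+\|\hat A\|)\}\le900\|E^D\|+\|\hat A-\Sigma\| .$$

As $\|\hat\Sigma-\hat A\|\le\tau$, statement (b) follows with $C=1512$.

Under the conditions of (c), Weyl's inequality gives $\lambda_{\min}(\hat\Sigma)\ge\epsilon_0/2$. The claim follows from $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$. □

**Proof of Corollary 3.1.** In (a), the row sums of $E^{D_h}$ are at most $w(N_h)+\sum_ks_kw(N_k)\le2\sum_ks_kw(N_k)$. In (b), put $w=w(|I|)\le1$. Since $\min(|c_{il}|,w)\le|c_{il}|^\nu w^{1-\nu}$, the row sums of $E^I$ are at most $w+sw^{1-\nu}\le2sw^{1-\nu}$. □

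**Proof of Theorem 3.2.** Any $L\supsetneq K_{il}$ contains $U$ and $U'$. By (ii), the intervals $B_{il}(U,L)$ and $B_{il}(U',L)$ contain points more than $4w(n')$ apart. Each has length at most $2w(n')$, so they are disjoint. Hence $G_{il}=K_{il}$ and $\hat F^D=F^D$.

By (i), every intersection in step 2 now contains $c_{il}$. The $(i,l)$ entry of every candidate thus lies between $0$ and $c_{il}$. Further, $B_{il}(K_{il},K_{il})$ has length $\lambda_{il}$, so

$$|A^\circ_{il}-c_{il}|\le\min\{|c_{il}|,\lambda_{il}\}. \tag{6}$$

If $\mathcal D$ is empty, this proves (a) and (b). Otherwise $\tau>0$, so $\hat\Sigma$ is a convex combination of $\hat A$ and $A^\circ$ with positive weight on $A^\circ$. Together with (6), this gives (a).

For (b), put $e_1=\|A^\circ-\Sigma\|$ and $d=\|\hat A-A^\circ\|$. Apply (5) with $D_1=[T]$ and with the $D$ which attains the minimum in step 6. Since $\|\Sigma\|\le\|\hat A\|+d+e_1$ and $150w(|D|)\le1/2$,

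$$d\le2e_1+\tau/2+(d+e_1)/2 .$$

Thus $d\le5e_1+\tau$, and $\|\hat\Sigma-A^\circ\|=(d-\tau)_+\le5e_1$. Statement (b) follows from (6), and (c) follows as in Theorem 3.1. □

**A Gaussian identity.** Let $g_\Delta$ be the density of $N(0,\mathrm{Id}+\Delta)$. For symmetric $\Delta,\Delta'$ of norm less than one, Gaussian integration gives $\int g_\Delta g_{\Delta'}/g_0=\det(\mathrm{Id}-\Delta\Delta')^{-1/2}$.

Now let $f_b$ be the centred Gaussian density of a pair $(\zeta,W)$ with $\operatorname{Var}\zeta=1$, $\operatorname{Var}W=\Gamma$ and $\operatorname{Cov}(W,\zeta)=b$, where $b^\top\Gamma^{-1}b<1$. After whitening $W$, the determinant above equals $(1-b^\top\Gamma^{-1}b')^2$. Therefore

$$\int f_bf_{b'}/f_0=(1-b^\top\Gamma^{-1}b')^{-1}. \tag{7}$$

**Proof of Theorem 3.3.** As in Cai and Zhou (2012), we apply Assouad's argument across rows and a mixture argument within each row. Put

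$$\bar s=\sum_ks_k,\quad q=\lfloor p/3\rfloor,\quad a=\sqrt{(1-2\gamma)/8},\quad\rho_k=a\min(1,1/R)\sqrt{\log p/N_k}.$$

Then $\theta:=\sum_ks_k\rho_k=a\min(R,1)\le1/2$.

*The prior.* Take slots $x=1,\dots,\bar s$ with labels $k(x)$, where $s_k$ slots have label $k$. A configuration consists of injective maps $\pi_1,\dots,\pi_q$ from the slots to the columns $\{1,\dots,2q\}$, such that each column receives, over all $q$ maps, at most $s_k$ slots of label $k$. For large $p$, configurations exist: take $\pi_i(x)=i+x$ modulo $2q$. Draw one uniformly. Independently, draw fair bits $\omega_1,\dots,\omega_q$.

Let $B(t)$ be the $q\times2q$ matrix with entries

$$B_{i,\pi_i(x)}(t)=\omega_i\,\rho_{k(x)}\,\mathbb I(t\in D_{k(x)})$$

and zeros elsewhere. Set

$$\Sigma(t)=\begin{pmatrix}\mathrm{Id}&B(t)\\B(t)^\top&\mathrm{Id}\end{pmatrix}\oplus\mathrm{Id}_{p-3q}.$$

All row and column sums of $B(t)$ are at most $\theta$, so the eigenvalues of $\Sigma(t)$ lie in $[1/2,3/2]$. Each of these models has profile $\mathbf s$.

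*One row.* Fix $i$, and condition on the maps and bits of all other rows. For each label in use, those rows exhaust the allowance of fewer than $q$ columns. So $\pi_i$ is distributed as independent uniform choices, one per slot, from sets of at least $q$ columns, conditioned to be distinct. The conditioning event has probability at least $1-\bar s^2/q$.

Let $P_0$ and $P_1$ be the conditional laws of the data given $\omega_i=0$ and $\omega_i=1$. The first is Gaussian and the second is a mixture over $\pi_i$. Let $\tilde B(t)$ be $B(t)$ without row $i$. The inverse covariance matrix of the coordinates other than $i$ has, on the $2q$ column coordinates, the block

$$H(t)=\{\mathrm{Id}-\tilde B(t)^\top\tilde B(t)\}^{-1}=\sum_{d\ge0}\{\tilde B(t)^\top\tilde B(t)\}^d .$$

Write $H$ for its value on $I$. The series shows that $0\le H(t)\le H$ entrywise, and that the symmetric matrix $H$ has row sums at most $4/3$.

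Let $\pi,\pi'$ be independent copies of $\pi_i$, and let $b_t,b_t'$ be the corresponding rows when $\omega_i=1$. Both have Euclidean norm at most $1/2$, so $0\le b_t^\top H(t)b'_t\le1/3$. By (7),

$$1+\chi^2(P_1,P_0)=\mathbb E\prod_t\{1-b_t^\top H(t)b_t'\}^{-1}\le\mathbb E\exp\Big(2\sum_tb_t^\top Hb_t'\Big).$$

Slots with labels $k,k'$ are both active at $\min(N_k,N_{k'})$ times, and

$$\min(N_k,N_{k'})\rho_k\rho_{k'}\le a^2\log p .$$

The exponent is therefore at most $2a^2\log p\sum_x\psi(\pi(x))$, where $\psi(z)=\sum_{x'}H_{z,\pi'(x')}$. Since $\pi'$ is injective, $0\le\psi\le2$. Also $\sum_z\psi(z)\le2\bar s$.

By convexity, $\exp\{2a^2\psi(z)\log p\}\le1+p^{4a^2}\psi(z)/2$. Removing the conditioning on distinctness from $\pi$, we obtain

$$1+\chi^2(P_1,P_0)\le\frac{(1+p^{4a^2}\bar s/q)^{\bar s}}{1-\bar s^2/q}\le\frac{\exp(p^{4a^2}\bar s^2/q)}{1-\bar s^2/q}.$$

This tends to one uniformly over $\bar s\le p^\gamma$, because $4a^2+2\gamma<1$. For $p\ge p_0$, the total variation distance between $P_0$ and $P_1$ is thus at most $1/2$. Every estimator of $\omega_i$ then errs with probability at least $1/4$.

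*All rows.* Let $\check B$ be the block of $\check\Sigma$ which corresponds to the value $B$ of $B(t)$ on $I$. Row $i$ of $B$ sums to $\omega_i\theta$. Estimate $\omega_i$ by whether row $i$ of $\check B$ sums to more than $\theta/2$. The expected fraction of errors is at least $1/4$, so the fraction is at least $1/8$ with probability at least $1/7$. On that event,

$$\|\check\Sigma-\Sigma\|^2\ge\frac{\|(\check B-B)\mathbf 1\|_2^2}{2q}\ge\frac{(q/8)(\theta/2)^2}{2q}=\frac{\theta^2}{64}.$$

Some model in the support of the prior therefore satisfies the claim with $c=a/8$. □

**Proof of Theorem 3.4.** Form $\lfloor p/s\rfloor$ disjoint blocks of coordinates, each consisting of two groups of size $g=\lfloor s/2\rfloor\ge s/3$. Each coordinate in a group equals $2^{-1/2}$ times the sum of a factor common to the group and its own noise. Under $P_0$, all factors, noises and remaining coordinates are independent standard normals.

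An alternative is specified by one block and one dyadic interval of length $n$, so there are $N$ alternatives. On that interval, the two factors of that block have correlation $\delta=\frac12\sqrt{\log N/n}\le\frac12$. All resulting matrices belong to $\mathcal U(s,1/2)$. On its interval, an alternative differs from the null matrix by $g\delta/2\ge2r_0$ in norm.

Reveal the factors, which can only increase total variation distance. Under $P_0$, the $N$ likelihood ratios are then independent. By (7), each has second moment $(1-\delta^2)^{-n}\le e^{2n\delta^2}=\sqrt N$. The uniform mixture of the alternatives thus has $\chi^2$ divergence at most $N^{-1/2}\le1/4$ from $P_0$, and total variation distance at most $1/4$.

The event that the estimator stays at distance less than $r_0$ from the null matrix at all times has $P_0$-probability at least $3/4$. It therefore has probability at least $1/2$ under some alternative. The triangle inequality completes the proof. □

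**Proof of Proposition 2.1.** Put $\rho=1/(4\sqrt n)$. Under $P_*$, let all off-diagonal correlations equal $\rho$ until time $T-n$, and zero afterwards. For $i\ne l$, let $P_{il}$ be the constant model whose only non-zero off-diagonal correlations are $c_{il}=c_{li}=\rho$. By hypothesis, $P_{il}\{\check c_{il}(T)\ge\rho/2\}\ge3/4$.

The Kullback–Leibler divergence of the law of series $i$ and $l$ under $P_{il}$ from their law under $P_*$ is $-\frac n2\log(1-\rho^2)\le1/16$. Since the estimator is pairwise, Pinsker's inequality gives $P_*\{\check c_{il}(T)\ge\rho/2\}\ge1/2$.

Hence, with $P_*$-probability at least $1/3$, at least a quarter of the off-diagonal estimates are $\rho/2$ or more. On this event, the squared Frobenius norm of the error is at least $p(p-1)\rho^2/16$. Its squared operator norm is then at least $(p-1)\rho^2/16=(p-1)/(256n)$. □
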